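\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Eta}{\mathcal{H}}
\newcommand{\Dec}{\mathcal{G}}
\newcommand{\Doc}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\title{The Scaling Law of Hierarchical Solomonoff Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction, or HSI, has been proposed as an ideal model of training on a dataset. Its excess test loss is known to vanish as the dataset grows. We ask whether it obeys a scaling law, and determine that law for every computable source of documents that is not a point mass.

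Let $V_n$ be the expected number of distinct documents among $n$, and $F_n$ the expected number seen once or twice. We prove that the least computable nonincreasing bound on HSI's excess test loss is, up to a constant factor,
\[
\frac{F_n^{1/2}+V_n^{1/4}}{n}.
\]
This is of order $1/n$ exactly when the source has finite support, and of order $n^{-1+1/(2\alpha)}$ for a Zipf source of exponent $\alpha$. Solomonoff Induction on the concatenated dataset admits no such bound tending to $0$. We also determine the worst-case learning curve, on each source, of Bayesian mixtures that give the source a prescribed weight, including the sharp dependence on that weight.
\end{abstract}

\section{Introduction}
A trained model is judged by its test loss: after $n$ training documents, how well does it predict a new one? A bound on this loss as a function of $n$ is a \textit{scaling law}, and tells us how much data is enough.

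\citet{Young2026} proposes an unbounded model of such training. \textit{Hierarchical Solomonoff Induction}, or \textit{HSI}, treats each Turing machine as a possible generator of independent documents, and conditions a hyperprior over machines on the dataset. Young bounds its total excess loss and concludes, without a rate, that its excess test loss vanishes. He also argues that HSI is preferable to running \textit{Solomonoff Induction}, or \textit{SolInd}, on the concatenated documents. Total loss cannot support this preference, since SolInd's exceeds HSI's by at most a constant.

We therefore ask: \textbf{does HSI have a scaling law, and if so, what is it?}

A finite total might suggest a rate of $1/n$, but it does not say when the loss is incurred. SolInd entertains programs that count the documents and change their behaviour after the $n$th, so its loss has spikes that no vanishing computable rate controls. HSI's machines produce one document at a time and cannot count. However, a large family of them can do so approximately, by jointly imitating the source for about $n$ documents and then all failing together. The scaling law is set by how abruptly this can happen.

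We find that there are two mechanisms, one exploiting rare documents and one exploiting common ones, and that nothing does better than these two. The resulting law is always $o(n^{-1/2})$, which gives HSI a provable advantage over concatenation. It is also worse than $1/n$ on every source with infinite support, and there HSI has a worse guarantee than the average of its own earlier predictions.

\section{Setup}

\subsection{Preliminaries and Notation}
Fix a decidable prefix-free set $\Doc$ of binary strings, called \textit{documents}; for example, the strings terminated by an end-of-document token. A \textit{source} is a probability distribution $\mu$ on $\Doc$ that is not a point mass. The documents $X_1,X_2,\dots$ are drawn independently from $\mu$. We write $E$ for expectation over them, and $E_\nu$ when they are drawn from $\nu$ instead.

We write $K$ for prefix complexity~\citep{LiVitanyi2019}. The letters $c,C$ denote positive constants that may change between occurrences, and are absolute unless stated otherwise.

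We use the fact that multinomial counts $N_y$ are \textit{negatively associated}~\citep{JoagDev1983}. In particular, if each $\xi_y$ is a function of $N_y$, and these functions are all nondecreasing or all nonincreasing, then
\begin{equation}\label{eq:na}
\Var\sum_y\xi_y\le\sum_y\Var\xi_y,\qquad E\exp\sum_y\xi_y\le\prod_yEe^{\xi_y}.
\end{equation}
Our infinite sums have bounded partial sums, so these inequalities pass to the limit.

\subsection{HSI and SolInd}
A \textit{hypothesis} is a function $\nu:\Doc\to[0,1]$ with sum at most $1$. A \textit{hyperprior} $\Eta$ assigns weights, with sum at most $1$, to countably many hypotheses, and defines
\[
P_\Eta(x_1,\dots,x_n)=\sum_\nu\Eta(\nu)\prod_{i\le n}\nu(x_i).
\]
Since $\Doc$ is prefix-free, the Solomonoff semimeasure of any monotone machine restricts to a hypothesis. Conversely, from a program computing a distribution on $\Doc$ we can compute a machine that generates it.

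By HSI we mean $P_\Eta$ for a \textit{universal} hyperprior over all machines: an enumerable semimeasure on the indices of a standard enumeration that dominates every other such semimeasure, as $2^{-K(i)}$ does. It gives a computable source weight at least a constant times $2^{-K(\mu)}$, where $K(\mu)$ is the least complexity of an index generating $\mu$.

By SolInd we mean $P(x_1,\dots,x_n)=P_U(x_1\cdots x_n)$, where $P_U$ is the Solomonoff prior of a universal monotone machine. It dominates every enumerable semimeasure.

\subsection{Test Loss}
Both of these are \textit{predictors}: functions $P$ from finite sequences of documents to $[0,1]$ with $\sum_yP(X,y)\le P(X)$. Put $P(y\mid X)=P(X,y)/P(X)$; for HSI this is prediction with Young's renormalised hyperprior. The excess \textit{test loss} is
\[
L_n=E\ln\frac{\mu(X_{n+1})}{P(X_{n+1}\mid X_1,\dots,X_n)}.
\]
Let $P^*(\cdot\mid X)$ be $P(\cdot\mid X)$ rescaled to sum to $1$, and let $L_n^*$ be its test loss, so that $0\le L_n^*\le L_n$. We prove upper bounds for $L_n$ and lower bounds for $L_n^*$, so the results hold under either convention.

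Write $Z_m=P(X_1,\dots,X_m)/\prod_{i\le m}\mu(X_i)$. If $\Eta(\mu)\ge w>0$, then
\[
Z_m\ge w,\qquad EZ_m\le1,\qquad L_n=E\ln Z_n-E\ln Z_{n+1}.
\]
Summing gives the familiar bound $\sum_nL_n\le\ln(1/w)$. We set $\kappa=1+\ln(1/w)$. Since $\Pr(\ln Z_m>t)\le e^{-t}$, we also have
\begin{equation}\label{eq:logz}
E(\ln Z_m)^2\le C\kappa^2.
\end{equation}

\section{The Scaling Law}

\subsection{Definition}
Let $\lambda_y=n\mu(y)$ and $\varphi(t)=(t+t^2/2)e^{-t}$. For $n\ge1$, define
\[
V_n=\sum_y(1-e^{-\lambda_y}),\qquad F_n=\sum_y\varphi(\lambda_y),\qquad
\rho_n=\frac{F_n^{1/2}+V_n^{1/4}}n.
\]
In a dataset whose size is Poisson with mean $n$, $V_n$ is the expected number of distinct documents and $F_n$ the expected number seen once or twice. We drop their subscripts when $n$ is fixed.

Note that $F_n\le V_n\le n$, that $V_n\ge1/2$, and that $V_n=o(n)$. Both $F_n/n^2$ and $V_n/n^4$ are nonincreasing term by term, so $\rho_n$ is nonincreasing. It is computable when $\mu$ is.

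Finally, let $\gamma_n$ be the probability that $X_{n+1}$ occurs among $X_1,\dots,X_n$. It tends to $1$ for every source.

\subsection{Upper Bound}
Fix a source $\mu$, any hyperprior with $\Eta(\mu)\ge w$, and $n\ge1$. Computability plays no part in this subsection. We make each hypothesis a probability distribution by moving its missing mass, and all its mass outside the support of $\mu$, to a new symbol $\bot$ with $\mu(\bot)=0$. This does not change $Z_m$.

Let $\EE_m$ denote expectation when $X_1,\dots,X_m$ are drawn from $\mu$ and then $\nu$ is drawn from the hyperprior conditioned on them.

\begin{lemma}\label{lm:change}
Let $G$ be a function of $\nu$, of $X_1,\dots,X_m$, and possibly of independent auxiliary randomness. If $E_\nu e^G\le2$ for every $\nu$, then $\EE_mG\le\kappa$.
\end{lemma}
\begin{proof}
Under $\EE_m$, the outcome $(\nu,x_1,\dots,x_m)$ has probability at most $w^{-1}\Eta(\nu)\prod_i\nu(x_i)$. Hence $\EE_me^G\le2/w$, and Jensen's inequality applies.
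\end{proof}

We first show that the conditioned hyperprior stays near $\mu$. Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Put
\[
\theta_y=n\nu(y),\qquad b_y=\eta\lambda_y,\qquad
\Delta_y=\frac{(\theta_y-\lambda_y)^2}{\theta_y+\lambda_y},\qquad \psi(b)=\min(b,b^2).
\]
Let $A=\{y:\lambda_y\ge30\}$ be the set of common documents, and $J=\{y\in A:\theta_y\le\lambda_y/4\}$ the set of those that $\nu$ badly underestimates. Note that $|A|\le2V$, and that $\lambda_y+\lambda_y^2\le C\varphi(\lambda_y)$ outside $A$. Define
\[
D(\nu)=\eta^2\sum_{y\notin A}\theta_y+\eta^2\sum_{y\in A}\Delta_y+\sum_{y\in J}\psi(b_y),
\qquad \Gamma=\kappa+\eta^2F+\eta^4V.
\]

\begin{lemma}\label{lm:local}
For $m\in\{n,n+1\}$, we have $\EE_mD(\nu)\le C\Gamma$.
\end{lemma}
\begin{proof}
Let $N_{\rm out}$ be the number of $i\le n$ with $X_i\notin A$. Then $E_\nu e^{-N_{\rm out}}\le\exp(-\frac12\sum_{y\notin A}\theta_y)$ and $EN_{\rm out}\le CF$. Lemma \ref{lm:change} gives $\EE_m\sum_{y\notin A}\theta_y\le C(\kappa+F)$, which handles the first sum.

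For the other sums we use Poisson counts. Write $E_\theta$ for expectation over a Poisson variable $N$ of mean $\theta$. Say that a function $s(N)$ \textit{detects} a function $h(\theta)$ at $\lambda$ if
\[
E_\lambda s=0,\qquad \Var_\lambda s\le C\eta^4,\qquad
\ln E_\theta e^{-s}\le C\eta^4-h(\theta)\quad\text{for all }\theta\ge0.
\]
Suppose that $s_y$ detects $h_y$ at $\lambda_y$ for each $y$ in some subset of $A$. Take an independent Poisson variable $n'$ of mean $n$, and let $\sigma$ be the sum of the $s_y$, evaluated at the counts in the first $n'$ documents. These counts are independent Poisson variables. Now condition on $n'\le n$, an event of probability at least $1/2$. After this conditioning, $\sigma$ uses only $X_1,\dots,X_n$ and $n'$, and
\[
E_\nu\exp\Bigl(\sum_yh_y(\theta_y)-\sigma-C\eta^4V\Bigr)\le2,\qquad E\sigma^2\le C\eta^4V.
\]
Lemma \ref{lm:change} gives $\EE_m\sum_yh_y(\theta_y)\le C\Gamma$. The following three detectors therefore complete the proof. In each of them $\lambda\ge30$.

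\textit{Detecting $\eta^2\Delta/2$.}
Let $q=((N-\lambda)^2-N)/\lambda$ and $s=\eta^2q$. Then $E_\theta q=(\theta-\lambda)^2/\lambda\ge\Delta$ and $\Var_\lambda q=2$. Also $q\ge(N-\lambda-\frac12)^2/\lambda-2\ge-2$.

If $\Delta<12$, then $|\theta-\lambda|\le C\sqrt\lambda$ and $E_\theta q^2\le C$, so $e^{-s}\le1-s+s^2$ gives the claim. If $\Delta\ge12$, put $u=(\theta-\lambda)/(\theta+\lambda)\in[-1,1]$. Bounding the square by a tangent,
\[
q\ge2u(N-\lambda-\tfrac12)-u^2\lambda-2\ge2u(N-\theta)+\Delta-3.
\]
Since $u^2\theta\le\Delta$, we obtain $\ln E_\theta e^{-s}\le4\eta^4\Delta-\eta^2(\Delta-3)\le-\eta^2\Delta/2$.

\textit{Detecting $\frac14\eta^2\lambda^2\mathbf1[\theta\le\lambda/4]$ when $\lambda\le\eta^{-1/4}$.}
Put $u=8\ln\lambda/\lambda\le1$, $p=e^{-u\lambda}=\lambda^{-8}$ and $B=\eta^2\lambda^4\le\eta$, so that $B^2p=\eta^4$. Let
\[
s=B\bigl((1-u)^N-p+up(N-\lambda)\bigr).
\]
With $z=u(\lambda-\theta)$ and $G=p(e^z-1-z)\ge0$, we have $E_\theta s=BG$ and $\Var_\lambda s\le2B^2(p+u^2p^2\lambda)\le4\eta^4$. Separate the two random terms of $s$ by Cauchy--Schwarz, and use $e^{-t}\le1-t+t^2/2$ for $t\ge0$. This gives
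\[
\ln E_\theta e^{-s}\le-BG+B^2(pe^z+u^2p^2\theta).
\]
The last bracket is at most $p(e^z+1+|z|)\le C(p+G)$, so the right side is at most $C\eta^4-BG/2$. If $\theta\le\lambda/4$, then $z\ge6\ln\lambda$ and $G\ge pe^z/2\ge\lambda^{-2}/2$, as required.

\textit{Detecting $\frac1{24}\lambda\mathbf1[\theta\le\lambda/4]$ when $\lambda>\eta^{-1/4}$.}
Let $s=\lambda(\mathbf1[N\le\lambda/2]-p)$, where now $p=\Pr_\lambda(N\le\lambda/2)\le e^{-\lambda/8}$. Then $\lambda^2p\le C\eta^4$, which bounds both $\Var_\lambda s$ and $-s$. If $\theta\le\lambda/4$, the Chernoff bound gives
$E_\theta e^{-s}\le e^{\lambda p}(e^{-\lambda}+e^{-\lambda/12})\le e^{\lambda p-\lambda/24}$.
\end{proof}

Individual surviving hypotheses can be much further from $\mu$ than the rate $\rho_n$. The next proof therefore exploits cancellation between them, using the symmetry between the test document and the training documents.

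\begin{theorem}\label{thm:upper}
For every source $\mu$, every hyperprior with $\Eta(\mu)\ge w$, and every $n\ge1$,
\[
L_n\le C\kappa\rho_n/\gamma_n.
\]
Further, for all $n$ above a threshold depending only on $\mu$ and $w$,
\[
L_n\le C\,\frac{\kappa+\kappa F_n^{1/2}+\kappa^{3/4}V_n^{1/4}}n.
\]
\end{theorem}
\begin{proof}
Let $N_y$ and $N'_y$ count $y$ among the first $n$ and $n+1$ documents respectively. Let $I=\mathbf1[X_{n+1}\in\{X_1,\dots,X_n\}]$. Define the missing mass and the number of singletons:
\[
M_0=\sum_y\mu(y)\mathbf1[N_y=0],\qquad
\Phi=\sum_y\mathbf1[N'_y\ge1]-\sum_y\mathbf1[N'_y\ge2].
\]
Under any $\nu$, and for $j\in\{1,2\}$,
\begin{equation}\label{eq:indicator}
\Var\mathbf1[N'_y\ge j]\le\Pr(N'_y\ge1)\Pr(N'_y\le1)\le2\theta_y(1+\theta_y)e^{-\theta_y}\le4\varphi(\theta_y).
\end{equation}

\textit{Step 1: unseen test documents.}
Both $M_0$ and $\Phi/(n+1)$ have mean $1-\gamma_n$ under $\mu$. Since $Z_{n+1}$ is symmetric in its documents,
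\begin{align*}
E\Bigl[(1-I)\ln\frac{Z_n}{Z_{n+1}}\Bigr]
&=E[M_0\ln Z_n]-\frac{E[\Phi\ln Z_{n+1}]}{n+1}\\
&=(1-\gamma_n)L_n+\Cov(M_0,\ln Z_n)-\frac{\Cov(\Phi,\ln Z_{n+1})}{n+1}.
\end{align*}
By \eqref{eq:na} and \eqref{eq:indicator}, $\Var M_0\le\sum_y\mu(y)^2e^{-\lambda_y}\le2F/n^2$ and $\Var\Phi\le CF$. With \eqref{eq:logz}, this gives
\begin{equation}\label{eq:unseen}
\gamma_nL_n\le E\Bigl[I\ln\frac{Z_n}{Z_{n+1}}\Bigr]+\frac{C\kappa\sqrt F}n.
\end{equation}

\textit{Step 2: splitting the loss on seen documents.}
For $y\neq\bot$, let $r_y$ be the value of $Z_{n+1}/Z_n$ when $X_{n+1}=y$, and put
\[
a_y=\min(1,\theta_y/b_y),\qquad g_y=\min(\lambda_y/\theta_y,1/\eta).
\]
Put $a_\bot=1$ and $g_\bot=0$. Then $\mu(y)a_y=\nu(y)g_y$ for all $y$.

When $N_y\ge b_y$, we use $\ln(1/r_y)\le a_y/r_y-1+\ln(1/a_y)$. When $1\le N_y<b_y$, we use $\ln(1/r_y)\le\ln(Z_n/w)$. The expectation in \eqref{eq:unseen} is therefore at most $T_1+T_2+T_3$, where
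\begin{gather*}
T_1=\EE_n\sum_{N_y\ge1}\mu(y)\Bigl(\frac{a_y}{r_y}-1\Bigr),\qquad
T_2=\EE_n\sum_{N_y\ge b_y}\mu(y)\ln\frac1{a_y},\\
T_3=E\sum_{1\le N_y<b_y}\mu(y)\Bigl(1+\ln\frac{Z_n}w\Bigr).
\end{gather*}

By Cauchy--Schwarz, \eqref{eq:logz} and the Chernoff bound,
\[
nT_3\le C\kappa\tau,\qquad\text{where}\quad
\tau=\sum_{\lambda_y>1/\eta}\lambda_ye^{-\lambda_y/16}\le C\eta^5V.
\]

Next, $\eta nT_2\le\EE_nG$ for $G=\sum_yN_y\min(b_y,1)\ln(1/a_y)$. Under $\nu$ this is a sum of $n$ independent terms, so
\[
\ln E_\nu e^G\le\sum_{0<\theta_y<b_y}\theta_y\bigl((b_y/\theta_y)^{\min(b_y,1)}-1\bigr)
\le\sum_{\theta_y<b_y}\psi(b_y)\le D(\nu)+C\eta^2F.
\]
The middle step uses $x^t-1\le tx$ for $0\le t\le1$. Lemmas \ref{lm:change} and \ref{lm:local} give $nT_2\le C\Gamma/\eta$.

\textit{Step 3: symmetrising $T_1$.}
Expanding the definitions, with $x$ ranging over datasets of $n$ documents from the support of $\mu$,
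\[
\EE_n\sum_{N_y\ge1}\frac{\mu(y)a_y}{r_y}
=\sum_{\nu,x}\ \sum_{y\in\{x_1,\dots,x_n\}}\frac{\Eta(\nu)\,\nu(y)\prod_i\nu(x_i)}{Z_{n+1}(x,y)}\,g_y
=\EE_{n+1}[I\,g_{X_{n+1}}].
\]
The law underlying $\EE_{n+1}$ is symmetric in the documents. Put $\tilde N_y=N'_y\mathbf1[N'_y\ge2]$. Since $E\Phi=(n+1)EM_0$, we obtain $(n+1)T_1=\EE_{n+1}W$, where
\[
W=\sum_y(g_y-1)\tilde N_y-\Phi+(n+1)M_0.
\]
Using $\sum_y\tilde N_y+\Phi=n+1$, we find that for every $\nu$,
\[
E_\nu W=(n+1)\sum_y\bigl(g_y\nu(y)-\mu(y)\bigr)\bigl(1-(1-\nu(y))^n\bigr)\le0.
\]

\textit{Step 4: the fluctuations of $W$.}
We need two moment bounds. First, an indicator $\xi$ satisfies
\[
\ln E_\nu e^{t(\xi-E_\nu\xi)}\le\min\bigl(|t|,\,t^2e^{|t|}\Var\xi\bigr).
\]
Second, for $|t|\le1/2$,
\[
\ln E_\nu e^{t(\tilde N_y-E_\nu\tilde N_y)}\le Ct^2\min(\theta_y,\theta_y^2).
\]
For $\theta_y\le1$ this follows from $E_\nu[\tilde N_y^2e^{\tilde N_y}]\le\sum_{j\ge2}j^2e^j(2\theta_y)^j/j!\le C\theta_y^2$. For $\theta_y>1$ it follows by applying Cauchy--Schwarz to $\tilde N_y=N'_y-\mathbf1[N'_y=1]$.

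Now split $W$ into five sums of monotone functions of counts: the first sum split by the sign of $g_y-1$, the two sums defining $\Phi$, and $(n+1)M_0$. H\"older's inequality and \eqref{eq:na} give $\ln E_\nu e^{\eta W/10}\le C\sum_yv_y$, where, omitting the subscript $y$,
\[
v=\eta^2(g-1)^2\min(\theta,\theta^2)+\eta^2\varphi(\theta)+\min(b,b^2e^{b-\theta}).
\]
We bound $v$ in three cases, recalling that $g\theta\le\lambda$ and $\eta g\le1$.
\begin{itemize}
\item If $y\notin A$, then $v\le C\eta^2(\theta+\lambda^2)\le C\eta^2(\theta+\varphi(\lambda))$.
\item If $y\in J$, then $g\ge1$ and $b\ge\eta$, so each of the three terms is at most $C\psi(b)$.
\item If $y\in A\setminus J$, then $g=\lambda/\theta$ and the first term is at most $5\eta^2\Delta$. The other two total at most $C\eta^2\lambda^2e^{-\lambda/8}$. This is at most $C\eta^4$ if $b>1$. It is at most $C\eta^2\Delta$ if $\theta<\lambda-1$, since then $\Delta\ge1/(2\lambda)$. If $b\le1$ and $\theta\ge\lambda-1$, the two terms are directly at most $C\eta^2\varphi(\lambda)$.
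\end{itemize}
Thus $\sum_yv_y\le C(D(\nu)+\Gamma)$, and Lemmas \ref{lm:change} and \ref{lm:local} give $nT_1\le C\Gamma/\eta$.

\textit{Step 5: choosing $\eta$.}
We have shown that
\[
n\gamma_nL_n\le C\bigl(\kappa\sqrt F+\Gamma/\eta+\kappa\tau\bigr).
\]
Taking $1/\eta=1/\eta_0+\sqrt F+V^{1/4}$ gives $\Gamma\le3\kappa$ and $\tau\le C$, proving the first bound.

For the second, take $1/\eta=1/\eta_0+\sqrt F+(V/\kappa)^{1/4}$, so that again $\Gamma\le3\kappa$. If $\mu$ has finite support, then $\tau\to0$ by its definition. Otherwise $V\to\infty$ and $\tau\le C\kappa\eta\to0$. Since $\gamma_n\to1$, the bound follows.
\end{proof}

\begin{corollary}\label{cor:upper}
On every computable source, HSI satisfies $L_n\le C(K(\mu)+1)\rho_n$ whenever $\gamma_n\ge1/2$, with $C$ depending only on the universal hyperprior.
\end{corollary}

\subsection{Decoys}
We now construct the families of hypotheses that imitate a source and then abruptly fail.

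A \textit{tilt} of $\mu$ is a probability distribution proportional to $g\mu$, where $g\ge0$ equals $1$ outside a finite set. Its likelihood ratio $R_m^\nu=\prod_{i\le m}\nu(X_i)/\mu(X_i)$ is a martingale. Let $\Dec$ be a hyperprior on finitely many tilts, and put $Y_m=\sum_\nu\Dec(\nu)R_m^\nu$. We call $\Dec$ an \textit{$(n,h,\varepsilon)$-decoy} if
\begin{equation}\label{eq:decoy}
E\min(Y_n,1)>c_0,\qquad E\min(Y_{n+h},1)<\varepsilon.
\end{equation}
Here $c_0>0$ is an absolute constant, fixed in the proof of Lemma \ref{lm:decoy}.

A decoy causes loss regardless of what else the predictor contains:

\begin{lemma}\label{lm:transfer}
Let $Y_m$ be a nonnegative martingale satisfying \eqref{eq:decoy}. If a predictor has $Z_m\ge\max(w,aY_m)$ for all $m$, where $a,w\in(0,1]$, then
\[
\sum_{m=n}^{n+h-1}L_m^*\ge\frac{ac_0^2}2-\frac\varepsilon w.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\prod_{m=n}^{n+h-1}P^*(X_{m+1}\mid X_1,\dots,X_m)/\mu(X_{m+1})$. Then $E\Lambda\le1$ and $\Lambda\ge Z_{n+h}/Z_n\ge aY_{n+h}/Z_n$. The sum of losses equals
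\begin{equation}\label{eq:window}
-E\ln\Lambda\ge E[\Lambda-1-\ln\Lambda].
\end{equation}
Use $t-1-\ln t\ge\frac12\max(t-2,0)$ and the martingale property. The right side of \eqref{eq:window} is then at least
\[
\frac a2E\frac{Y_n}{Z_n}-\frac12E\min\Bigl(\frac{aY_{n+h}}{Z_n},2\Bigr).
\]
By Cauchy--Schwarz and $EZ_n\le1$, the first expectation is at least $(E\sqrt{Y_n})^2\ge c_0^2$. The second is at most $2\varepsilon/w$.
\end{proof}

\begin{lemma}\label{lm:decoy}
There is an absolute constant $F_0$ such that the following hold for every source and all $n,h\ge1$.
\begin{enumerate}
\item[(a)] If $F\ge\max(F_0,V^{1/4})$, there is an $(n,h,Cn/(h\sqrt F))$-decoy for which $Y_{n+h}$ is always either $0$ or at least $c_0$.
\item[(b)] Given $d\ge1$ disjoint pairs of documents with $\lambda_y\ge1$, there is an $(n,h,Cn/(hd^{1/4}))$-decoy whose tilts only move mass within each pair.
\item[(c)] If at least two documents have $\lambda_y\ge1$, there is an $(n,h,C/(h\rho_n))$-decoy.
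\end{enumerate}
\end{lemma}
\begin{proof}
We first describe a random selection. Suppose that $\Pi$ is a hyperprior on finitely many tilts, with thresholds $t_\nu>0$, and that for some $\delta>0$:
\begin{enumerate}
\item[(i)] $E(\sum_\nu\Pi(\nu)R_n^\nu)^2\le C$;
\item[(ii)] $\sum_\nu\Pi(\nu)\Pr_\nu(R_n^\nu\le t_\nu)\ge1/2$;
\item[(iii)] $E\min(R_{n+h}^\nu,t_\nu)\le\delta$ for each $\nu$ in the support of $\Pi$.
\end{enumerate}
Take independent Poisson variables $k_\nu$ with means $\Pi(\nu)t_\nu$, and give $\nu$ weight $k_\nu/t_\nu$. Averaged over this choice, the total weight is at most $1$. Likewise $E\min(Y_{n+h},1)$ averages at most $\delta$, by (iii) and subadditivity of $\min(\cdot,1)$.

Consider $\sum_\nu(k_\nu/t_\nu)R_n^\nu\mathbf1[R_n^\nu\le t_\nu]$, which is at most $Y_n$. Over the weights and the data together, it has mean at least $1/2$ by (ii), and second moment at most $C+1$ by (i). By the Paley--Zygmund inequality, $E\min(Y_n,1)$ averages at least some absolute $c_1>0$. It is therefore at least $c_1/2$ with probability at least $c_1/2$.

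By Markov's inequality, some such choice also has total weight at most $5/c_1$ and $E\min(Y_{n+h},1)\le5\delta/c_1$. Multiplying its weights by $c_1/5$ gives an $(n,h,C\delta)$-decoy, with $c_0=c_1^2/11$. Each nonzero weight is at least $c_0/t_\nu$.

\textit{(a) Deleting rare documents.}
At most $2V\le2F^4$ documents have $\lambda_y>F^{1/4}$. For large $F_0$ they contribute at most $1$ to $F$. Since $\varphi(t)\le t^2/(e^t-1)\le t$, there is a finite set $\mathcal B$ of documents with $0<\lambda_y\le F^{1/4}$ such that
\[
\Psi=\sum_{y\in\mathcal B}\frac{\lambda_y^2}{e^{\lambda_y}-1}\in[F/2,n].
\]
Form a random set $Q\subseteq\mathcal B$ by including each $y$ independently with probability
\[
q_y=\frac{\lambda_y}{(e^{\lambda_y}-1)\sqrt\Psi}.
\]
Then $n\mu(Q)$ has mean $\sqrt\Psi$ and variance at most $F^{1/4}\sqrt\Psi\le\Psi/8$. So it lies in $[\frac12\sqrt\Psi,\frac32\sqrt\Psi]$ with probability at least $1/2$. Let $\Pi$ be the law of $Q$ restricted to this event. To $Q$ we associate the tilt $\nu=\mu(\cdot\mid\Doc\setminus Q)$ and the threshold $t_\nu=(1-\mu(Q))^{-n}$.

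Under $\nu$ we have $R_n^\nu=t_\nu$, giving (ii). The expectation in (iii) equals $(1-\mu(Q))^h\le Cn/(h\sqrt F)$. For (i), since $\mu(Q),\mu(Q')\le2/\sqrt n$,
\[
E[R_n^\nu R_n^{\nu'}]=\Bigl(\frac{1-\mu(Q\cup Q')}{(1-\mu(Q))(1-\mu(Q'))}\Bigr)^n
\le\exp\sum_{y\in Q\cap Q'}\lambda'_y,
\]
where $\lambda'_y=(1+C/\sqrt n)\lambda_y$. As $\lambda_y\le\sqrt n$, we have $e^{\lambda'_y}-1\le C(e^{\lambda_y}-1)$. Averaging the right side over unrestricted independent $Q,Q'$ gives
\[
\prod_y\bigl(1+q_y^2(e^{\lambda'_y}-1)\bigr)\le\exp\Bigl(C\sum_yq_y^2(e^{\lambda_y}-1)\Bigr)=e^C.
\]
Finally, each $R_{n+h}^\nu$ is either $0$ or at least $t_\nu$, which gives the assertion about $Y_{n+h}$.

\textit{(b) Perturbing common documents.}
Let $e_j$ be a function supported on the $j$th pair, with mean $0$ and variance $1$ under $\mu$; then $|e_j|\le\sqrt n$. Let $\Pi$ be uniform on the tilts $\nu=(1+f_\sigma)\mu$, where
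\[
f_\sigma=\frac1{2\sqrt n\,d^{1/4}}\sum_j\sigma_je_j,\qquad\sigma\in\{-1,1\}^d.
\]
We have $|f_\sigma|\le1/2$ and $Ef_\sigma^2=v$, where $v=\sqrt d/(4n)$. Condition (i) holds because $E[R_n^\nu R_n^{\nu'}]\le\exp(\sigma\cdot\sigma'/(4\sqrt d))$, which has average $\cosh(1/(4\sqrt d))^d\le e^{1/32}$.

For $|f|\le1/2$, we have $(1+f)\ln(1+f)\ge f+f^2/3$ and $(1+f)\ln^2(1+f)\le f^2$. So under $\nu$, $\ln(1+f_\sigma)$ has mean $I_\nu\ge v/3$ and variance at most $v$. Set $\ln t_\nu=nI_\nu+d^{1/4}$. Chebyshev's inequality gives (ii).

Put $s=hd^{1/4}/n$. If $s\ge24$, then under $\nu$ the variable $\ln(R_{n+h}^\nu/t_\nu)$ has mean at least $sd^{1/4}/24$ and variance at most $s\sqrt d$. It therefore exceeds $s/48$ except with probability $C/s$, and
\[
E\min(R_{n+h}^\nu,t_\nu)=E_\nu\min(1,t_\nu/R_{n+h}^\nu)\le C/s.
\]
This inequality is trivial for $s<24$, so (iii) holds with $\delta=C/s$.

\textit{(c)} Let $k\ge2$ be the number of documents with $\lambda_y\ge1$. Then
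\begin{equation}\label{eq:common}
V\le k+eF.
\end{equation}
If $F\ge\max(F_0,\sqrt V)$, use (a). Otherwise \eqref{eq:common} gives $V\le Ck$ and $n\rho_n\le Ck^{1/4}$, so we use (b) with $d=\lfloor k/2\rfloor$.
\end{proof}

\subsection{Separation of HSI and SolInd}
A universal hyperprior contains decoys for all large dataset sizes at once.

\begin{theorem}\label{thm:lower}
Let $\mu$ be a computable source. For all large $n$, with $c>0$ depending on the source and the predictor,
\[
\sup_{m\ge n}L_m^*\ge c\,8^{-K(n)}\rho_n\quad\text{for HSI},\qquad
\sup_{m\ge n}L_m^*\ge c\,8^{-K(n)}\quad\text{for SolInd}.
\]
\end{theorem}
\begin{proof}
A decoy is specified by finitely many weights and finitely many values of functions $g$. The expectations in \eqref{eq:decoy} are finite sums, continuous in these parameters and computable when the parameters are rational. The inequalities are strict, so whenever a decoy exists, a search will find a rational one.

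Let $p$ be a program of the reference prefix machine that outputs some $n$ large enough for Lemma \ref{lm:decoy}(c). From $p$ we compute an integer $h\le C4^{|p|}/\rho_n$ and an $(n,h,4^{-|p|})$-decoy $\Dec_p$, together with machine indices for its tilts. Then $\sum_p2^{-|p|}\Dec_p$ is an enumerable semimeasure on indices, so $\Eta$ dominates it.

Taking a shortest $p$, Lemma \ref{lm:transfer} applies with $a=c2^{-K(n)}$ and $\varepsilon=4^{-K(n)}$. Since $K(n)\to\infty$, for large $n$ the total loss over the $h$ steps is at least $c2^{-K(n)}$. Dividing by $h$ gives the first bound.

For SolInd, fix $y$ with $0<\mu(y)<1$. Consider the process that draws $n$ documents from $\mu$ and then repeats $y$ forever. SolInd dominates it with constant $c2^{-K(n)}$. Its likelihood ratio is a martingale with $Y_n=1$ and $E\min(Y_{n+h},1)=\mu(y)^h$. Apply Lemma \ref{lm:transfer} with $\varepsilon=4^{-K(n)}$ and $h=O(K(n))$.
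\end{proof}

We can now answer our question.

\begin{corollary}[The scaling law]\label{cor:law}
Let $\mu$ be a computable source, and let $f$ be a positive, nonincreasing, computable function. For HSI,
\[
L_n=O(f(n))\iff L_n^*=O(f(n))\iff\rho_n=O(f(n)).
\]
For SolInd, $L_n^*=O(f(n))$ is impossible if $f(n)\to0$.
\end{corollary}
\begin{proof}
The third condition implies the first by Corollary \ref{cor:upper}, and the first implies the second. Suppose the second holds and the third fails. For each $i$ we can then search for some $n_i\ge i$ with $f(n_i)<2^{-i}\rho_{n_i}$. Since $K(n_i)\le2\log_2i+O(1)$, Theorem \ref{thm:lower} gives
\[
c\,i^{-6}\rho_{n_i}\le\sup_{m\ge n_i}L_m^*\le Cf(n_i)\le C2^{-i}\rho_{n_i}
\]
for large $i$, with constants independent of $i$. This is a contradiction. For SolInd, replace $\rho_n$ by $1$.
\end{proof}

\subsection{Optimality in the Weight}
The second bound of Theorem \ref{thm:upper} also has the correct dependence on $\kappa$, on every source.

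\begin{theorem}\label{thm:sharp}
For every source $\mu$, every $w\in(0,1/2]$ and all sufficiently large $n$,
\[
\sup_{\Eta:\,\Eta(\mu)\ge w}\ \sup_{m\ge n}L_m\ \asymp\ \frac{\kappa+\kappa F_n^{1/2}+\kappa^{3/4}V_n^{1/4}}n,
\]
with absolute implied constants. The same holds for $L_m^*$.
\end{theorem}
\begin{proof}
The right side is nonincreasing in $n$, so the upper bound follows from Theorem \ref{thm:upper}. For the lower bound we use only tilts, for which $L_m=L_m^*$. Let $S$ be $n$ times the supremum over such hyperpriors, and write $\delta_\nu$ for unit weight on $\nu$.

Apply Lemmas \ref{lm:transfer} and \ref{lm:decoy}(c) to $\frac12\delta_\mu+\frac12\Dec$, with a small constant $\varepsilon$. This gives $S\ge cn\rho_n$, so we may assume that $\kappa$ exceeds a large constant. We treat the three terms separately.

(1) \textit{$S\ge c\kappa$.}
Take $f$ supported on two fixed documents of positive probability, with $Ef=0$ and $Ef^2=\kappa/(4n)$. For large $n$, $|f|\le1/2$. Let $\Eta=w\delta_\mu+\frac12\delta_{(1+f)\mu}$. From $\ln(1+f)\ge f-f^2$ we get $E\ln Z_n\ge-1-\kappa/4$. From $E\sqrt{1+f}\le1-cEf^2$ we get
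\[
E\ln Z_m\le2\ln E\sqrt{Z_m}\le2\ln(\sqrt w+e^{-c\kappa m/n})\le3-\kappa
\]
at $m=\lceil Cn\rceil$. The loss between $n$ and $m$ thus totals at least $c\kappa$.

(2) \textit{If $F\ge\max(F_0,V^{1/4})$, then $S\ge c\kappa\sqrt F$.}
Let $\Eta=w\delta_\mu+\frac12\Dec$, with $\Dec$ from Lemma \ref{lm:decoy}(a) and $h=\lceil Cn/\sqrt F\rceil$. For large $C$, we have both $Y_n\ge c_0/2$ and $Y_{n+h}=0$ with probability at least $c_0/4$. On this event $\Lambda=Z_{n+h}/Z_n\le4w/c_0$. The integrand in \eqref{eq:window} is nonnegative, so the loss over these $h$ steps totals at least $c\kappa$.

(3) \textit{If $V\ge C\kappa$ and $F\le\sqrt V$, then $S\ge c\kappa^{3/4}V^{1/4}$.}
Let $B=\lfloor\log_2(1/w)\rfloor$. By \eqref{eq:common}, we can form $B$ disjoint blocks, each of $d\ge cV/\kappa$ pairs of documents with $\lambda_y\ge1$. Put $h=\lceil Cn/d^{1/4}\rceil$. By Lemmas \ref{lm:transfer} and \ref{lm:decoy}(b), each block has a hyperprior $\frac12\delta_\mu+\frac12\Dec$ whose loss between $n$ and $n+h$ totals at least $c$.

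Take the product of these hyperpriors, applying each factor's tilt on its own block. The product gives $\mu$ weight at least $2^{-B}\ge w$. Its $Z_m$ is the product of those of the factors, so their losses add, and $S\ge cBd^{1/4}$.

If $\mu$ has finite support, then $F\to0$, so (1) and (3) suffice. Otherwise $V\ge\max(C\kappa,\kappa^2,F_0^4)$ for large $n$. If $F<V^{1/4}$, the third term is largest and (3) applies. If $F>\sqrt V$, the second is largest and (2) applies. In between, both apply.
\end{proof}

\section{Applications}
Corollary \ref{cor:law} has three consequences for HSI as a model of training.

\begin{enumerate}
\item \textbf{Explicit scaling laws.}
The law depends only on the probabilities of the documents, and their content affects only the constant. Suppose the $i$th most likely document of a computable source has probability $\mu_i$. Comparing sums with integrals gives:
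\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
\text{source}&V_n&F_n&\rho_n\\\hline
k\text{ documents}&k&o(1)&k^{1/4}/n\\
\mu_i\asymp e^{-i^\beta},\ \frac12\le\beta\le1&(\ln n)^{1/\beta}&(\ln n)^{1/\beta-1}&(\ln n)^{1/(4\beta)}/n\\
\mu_i\asymp e^{-i^\beta},\ 0<\beta\le\frac12&(\ln n)^{1/\beta}&(\ln n)^{1/\beta-1}&(\ln n)^{(1-\beta)/(2\beta)}/n\\
\mu_i\asymp i^{-\alpha},\ \alpha>1&n^{1/\alpha}&n^{1/\alpha}&n^{-1+1/(2\alpha)}
\end{array}
\]
Entries are orders of magnitude as $n\to\infty$. On a Zipf source, $\limsup_n\ln L_n/\ln n=-1+1/(2\alpha)$, even though $\sum_nL_n$ is finite. HSI's learning curve on such a source is therefore far from monotone.

\item \textbf{The value of document boundaries.}
Given a program for $\mu$ and a target loss, Corollary \ref{cor:upper} lets us compute a dataset size beyond which HSI always meets the target. For SolInd on concatenated documents, no computable function of the target does this, even for a fixed source, since such a function would yield a vanishing computable nonincreasing bound.

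\item \textbf{The value of averaging checkpoints.}
By convexity, the average of HSI's predictions after $0,1,\dots,n$ documents has test loss at most $\ln(1/w)/(n+1)$; this is the standard device used by \citet{YangBarron1999}. HSI itself has test loss $O(1/n)$ if and only if the source has finite support. On Zipf sources it is worse than its own average by a power of $n$ infinitely often, which qualifies the sense in which it is ideal.
\end{enumerate}

\subsection{Limitations}
Our lower bounds locate a large loss shortly after a prescribed dataset size. They determine the best nonincreasing guarantee, and do not give the value of $L_n$ at each $n$. We have not optimised constants, and we treat only complete finite documents.

Young permits more hyperpriors than the universal ones. Theorem \ref{thm:upper} covers any that gives the source positive weight, while Theorem \ref{thm:lower} uses universality. Neither covers a hyperprior supported only on universal machines, since the cost of emulating the source is then paid again for each document.

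\section{Related Work}

\subsection{Convergence of Universal Predictors}
The bound on total loss goes back to \citet{Solomonoff1978}, and \citet{Young2026} gives it for HSI. The closest earlier results are those of \citet{Hutter2007}. For i.i.d.\ classes on a fixed finite alphabet, he states an instantaneous Hellinger bound of order $K(\mu)/n$. Theorems \ref{thm:upper} and \ref{thm:sharp} treat the stronger log loss, give the dependence on the alphabet, and show that the rate $1/n$ fails on every source with infinite support. Hutter also shows that SolInd's error at step $n$ of a computable sequence is at least of order $2^{-K(n)}$. The SolInd half of Theorem \ref{thm:lower} adapts that observation.

\citet{Hutter2021} derives scaling laws for a memorising classifier, whose error is the missing mass. In our notation this is of order $n^{-1+1/\alpha}$ on a Zipf source.

\subsection{Individual Risk of Bayesian Predictors}
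Results that assume only prior mass at or near the truth usually bound Ces\`aro averages of the loss~\citep{YangBarron1999, MartinHong2012}. \citet{Grunwald2011} ask when cumulative bounds yield bounds at a single sample size. Our concern is the exact rate on each fixed source, and its attainment by one fixed hyperprior.

The value of one further observation is also studied in sample amplification~\citep{Axelrod2020}, where the scale $\sqrt k/n$ arises uniformly over distributions on $k$ symbols. That work suggested the symmetrisation in Theorem \ref{thm:upper}. On each fixed source with $k$ documents, our rate is the smaller $k^{1/4}/n$.

\subsection{Testing and Random Constructions}
Step 1 of Theorem \ref{thm:upper} uses the Good--Turing identity~\citep{Good1953}. The first detector in Lemma \ref{lm:local} is the chi-squared statistic of \citet{Acharya2015}, and \citet{Valiant2017} obtain source-by-source rates for identity testing.

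In Lemma \ref{lm:decoy}, the random selection is a form of soft covering~\citep{HanVerdu1993}, and the paired perturbations are those of \citet{Paninski2008}. The first decoy is modelled on the random monotone functions of \citet{Talagrand1996}. The second is modelled on the random polytopes with which \citet{Nazarov2003} matched the bound of order $d^{1/4}$ that \citet{Ball1993} proved for the Gaussian perimeter of convex sets in $d$ dimensions.

\section{Conclusion}
HSI has a scaling law on every computable source of documents, and that law is $(F_n^{1/2}+V_n^{1/4})/n$. Its two terms come from hypotheses that delete rare documents and hypotheses that perturb common ones. A universal hyperprior necessarily contains both kinds, so no computable nonincreasing bound improves on the law. Treating documents as independent prevents anything worse, and so supplies a guarantee that SolInd on a concatenated dataset lacks.

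\end{document}
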